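# Pay for the Third-Best Service: Delegating to Dishonest LLM Providers on a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider of large language model (LLM) services can secretly serve a cheaper model or pad its bill. Cao et al. showed that competition still secures the second-best utility for a user who values spending linearly, and they asked what happens when the user has a budget. We answer this question. Call the *$k$-th best utility* the value of the best mixture of providers that remains after the most damaging removal of $k-1$ of them.

Under a budget, no mechanism can guarantee the second-best utility: the shortfall over $T$ queries can be $\Omega(T)$, even with a known prior. We give a prior-free mechanism that never exceeds the budget and guarantees the third-best utility up to $\tilde O(T^{4/5})$. The guarantee holds in every Bayes–Nash equilibrium, for discrete or continuous model menus. It extends to every monotone, quasi-concave, Lipschitz objective in reward and spending. For $D$-dimensional outcomes, the per-query loss against the $k$-th best utility can be made exponentially small in $k/D$ as $T\to\infty$, and some objectives require $k=\Omega(D)$.

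We assume that the user can commit to the mechanism, and that providers know their own capabilities, never serve at an expected loss, and cannot see one another's answers or messages.

## 1 Introduction

A user of an LLM API sees an answer and a bill, but not the computation behind them. Substituted models have been documented in third-party APIs [1], and inflated token counts can evade audits [2]. Cao et al. [3] treat this as a mechanism design problem. Their user tests every provider, selects one, and requires it to match the runner-up. Under regularity conditions on the cost–quality curves, this yields the second-best utility. They leave the budget-constrained user as an open problem.

A budget changes what the user should buy. Suppose she can spend $0.01$ per query. A cheap service gives reward $0.1$ at a negligible price, and a premium service gives reward $1$ at price $0.1$. Either service alone yields a net utility of at most $0.1$ per query. Sending a tenth of the queries to the premium service and the rest to the cheap one yields $0.18$.

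The user therefore needs two providers, and they are complements. Whatever the cheap one saves can be spent on the premium one, so each would like the other to make the concessions. The user does not know which providers can fill which role, or the rate at which reward should be traded against money. Providers can manipulate both.

We determine which rank of service competition can still guarantee. Let $V_k$ be the best per-query utility that remains after the most damaging removal of $k-1$ providers. Without a budget, $V_1$ and $V_2$ correspond to the first-best and second-best benchmarks of [3].

### 1.1 Our Contributions

**The second-best utility is unattainable.** For every budget strictly between zero and the largest possible bill, there is a prior over four-provider markets on which every mechanism falls $\Omega(T)$ short of $TV_2$. This holds in every $o(T)$-equilibrium, and it extends to nonlinear convex costs of spending (Theorem 1).

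**The third-best utility is attainable.** Our main result is a mechanism that obtains $TV_3-\tilde O(T^{4/5})$ from three or more rational providers and always respects the budget (Theorem 2). It pays nothing except the providers' bills and needs no regularity conditions on cost–quality curves. A budget thus costs the user exactly one rank. If each service in the optimal mixture is offered by three providers, then $V_3=V_1$ and she gets the first-best utility asymptotically.

The main idea is to turn each provider's whole cost–quality frontier into a *bid* and an *ask* on the exchange rate between reward and money. A clock raises the user's utility until the second-highest bid falls below the second-lowest ask. We arrange the clock so that a winner who reveals more capability can always keep exactly the same contract. Hiding capability then gains nothing in the auction, whatever a provider believes about its rivals.

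**Several budgets.** For $D$-dimensional outcomes and a monotone, quasi-concave, $\Lambda$-Lipschitz objective, rank $O(D\log(\Lambda/\delta))$ suffices for an asymptotic per-query loss $\delta$. Rank $\Omega(D)$ is necessary for an objective with $\Lambda=D$ (Theorem 3).

## 2 Related Work

**Strategic Arms and LLM Markets.** Braverman et al. [4] introduced the second-best benchmark for bandits whose arms withhold rewards. Later work improves the rate or the robustness of this guarantee [5, 6]. These papers have scalar, linear objectives, as does [3]. From [3, 4] we take the pattern of testing, exploiting, and paying bonuses in unmonitored queries. Recent LLM procurement mechanisms use monetary reverse auctions, either to find one provider that meets a quality threshold [7] or to route under noisy evaluation [8]. We know of no earlier guarantee for the budgeted version of the game in [3].

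**Budgets.** Bandits with knapsacks [9] and with concave objectives [10] compete with the best mixture of non-strategic arms. Budget-feasible mechanisms [11, 12] give multiplicative approximations when sellers have known values and private costs. In our setting the whole menu is private, the action is hidden, and the guarantee has no multiplicative loss.

**Auction Theory.** Our stopping condition is the trade reduction of McAfee [13], applied to the weight in a scoring auction [14]. Requiring the winners to match the coalition of losers is in the spirit of core outcomes [15]. Tests act as partial verification [16]. As in [17], we obtain a guarantee without identifying a dominant strategy. We also use Myerson's envelope argument [18], review contracts [19], random sampling [20], and the center-of-gravity method with Grünbaum's inequality [21].

## 3 The Model

### 3.1 The Delegation Game with a Budget

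**Interaction protocol.** A user commits to a mechanism for $T$ queries and $K$ providers. She delegates each query to one provider or skips it. She may also exchange private messages with the providers.

The *type* of provider $i$ is a set of actions, known to $i$. An action may be any prompt-dependent rule for choosing a model and padding its output. Given the action, a query independently produces a profit for the provider and an *outcome* $Z\in[0,1]^D$, which is all the user observes about it. Our main case is $D=2$, with
$$Z=(\text{reward},\ 1-\text{bill}).$$
Every provider can decline a query, which has the same outcome as a skip and earns nothing. A provider observes who receives each query, the results of its own queries, and the messages addressed to it.

**Provider utilities.** Each provider maximizes its expected total profit. Every action has expected profit in $[0,1]$, and each provider has an action with expected profit at least $\rho$, for a known $\rho>0$. The set of pairs (mean outcome, mean profit) of each type is compact. These conditions hold in [3] after normalization: cost never exceeds price, and a zero-cost answer of maximal length $L$ earns $p_iL$ at the public token price $p_i$.

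**User utility.** Let $\bar Z$ be the average outcome over all $T$ queries. The user's utility is
$$U=T\cdot\mathbb E\,\Phi(\bar Z).$$
We call $\Phi:\mathbb R^D\to\mathbb R$ *admissible* if it is nondecreasing, quasi-concave, and $\Lambda$-Lipschitz in the sup norm.

A budget of $bT$, with $b\in(0,1)$, corresponds to the admissible objective
$$\Phi_b(r,1-s)=r-s-(s-b)^+/b,\qquad \Lambda=2+1/b .$$
Within the budget, this is the utility of [3]. Overspending never helps, because for $r\le1$ and $s\ge 0$,
$$\min\{1,b/s\}\,(r-s)\ \ge\ \Phi_b(r,1-s),\tag{1}$$
and the left side is obtained within budget by skipping a fraction of the queries.

### 3.2 Goals of Mechanism Design

**Benchmarks.** Let $C_i$ be the convex hull of the mean outcomes of provider $i$'s actions. Define
$$V(S)=\max\Big\{\Phi(y):y\in\operatorname{conv}\bigcup_{i\in S}C_i\Big\},\qquad V_k=\min_{|R|=k-1}V([K]\setminus R).$$
These benchmarks range over all actions, so they are at least as high as benchmarks based on truthful service alone.

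**Solution concepts.** For lower bounds we let the designer know a prior over types and choose the equilibrium. An *$o(T)$-equilibrium* is a profile in which no type can gain more than $o(T)$ in expectation by deviating. This includes the $o(T)$-dominant profiles of [3]. For upper bounds we require the guarantee under every profile of the following kind.

**Definition 1 (Rational profile).** A profile is *rational* if each provider's strategy is a best response to some conjecture about the others' types and strategies, and the same is true of its continuation at almost every history reached in play.

The conjectures may be wrong and mutually inconsistent. Every Bayes–Nash equilibrium, under any prior, is rational for almost every profile of types.

## 4 Third-Best Utility Guarantee Mechanism

Let $X=[-1,1]^D$, and let $\Delta$ be the simplex of weight vectors in $\mathbb R^D$. For a compact set $P$, write $h_P(\mu)=\max_{z\in P}\langle\mu,z\rangle$. Set
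$$\varepsilon=\Big(\frac{K\ln T}{\rho T}\Big)^{\frac1{D+3}},\qquad B=\Big\lceil\frac{4\ln T}{\varepsilon^2}\Big\rceil,\qquad \kappa=\Big\lceil\frac1{\rho\varepsilon}\Big\rceil,\qquad w=\frac{\varepsilon B}4 .$$
Let $N$ be an $\varepsilon$-net of $\Delta$ in the $\ell_1$ norm. By the usual volume bound we can take $|N|\le(5/\varepsilon)^{D-1}$. The number of queries reserved for tests and bonuses is
$$T_0=K|N|B(1+\kappa)+K\kappa B=O_D(\varepsilon T).$$
If $\varepsilon>1/6$ or $T_0>T$, our bounds are trivial and the user skips every query.

> **Mechanism 1.**
>
> 1. **Exploration phase.** In a fixed order, send $B$ queries to each provider $i$ for each $\mu\in N$. After an outcome $Z$, toss a coin with heads probability $\langle\mu,Z\rangle$ and show it to $i$ only. Let $\hat h_i(\mu)$ be the fraction of heads. The *certified set* of $i$ is
> $$P_i=\{z\in X:\langle\mu,z\rangle\le\hat h_i(\mu)-4\varepsilon\ \text{ for all }\mu\in N\}.$$
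> 2. **Auction phase.** Collect sealed messages and apply an *auction rule*. The rule hires some providers and assigns them shares $x_i$, summing to one, and promises $z_i\in P_i$.
> 3. **Exploitation phase.** One provider at a time, send $T_i=\lfloor x_i(T-T_0)\rfloor$ queries to each hired provider $i$. Its *balance* is the running sum of $Z-z_i$. If a coordinate of the balance falls below $-w$, the contract is *broken* and its remaining queries are skipped.
> 4. **Blind trust phase.** Send each provider $\kappa$ queries for each of its heads, and $\kappa B$ more if it was hired and did not break its contract. Skip all remaining queries.

Each $P_i$ is compact and convex and contains $-\mathbf 1$. We call $y=\sum_ix_iz_i$ the *target*, and put $y=-\mathbf 1$ if nobody is hired.

**Enforcing a hard budget.** For $\Phi_b$, write $y=(r,1-s)$ and use instead
$$T_i=\big\lfloor x_i\min\{1,b/s\}\,(T-2T_0/b)\big\rfloor .$$
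If $2T_0/b\ge T$, skip every query.

We now describe the auction rule for $D=2$ and $K\ge3$, which we call the *bid–ask clock*. We identify $\mu\in[0,1]$ with the weight vector $(\mu,1-\mu)$.

**Standards.** The levels are $Q_\ell=\Phi(-\mathbf1)+\ell\Lambda\varepsilon$, from $\ell=0$ up to the first level above $\Phi(\mathbf 1)$. The *standard* at level $\ell$ is
$$\tau_\ell(\mu)=\min\{\langle\mu,y\rangle:y\in X,\ \Phi(y)\ge Q_\ell\}.$$
It increases weakly with $\ell$. It is concave and continuous in $\mu$, except at the last level, where it is $+\infty$.

**Quotes.** Since $h_{P_i}$ is convex, the *failure set* $\{\mu:h_{P_i}(\mu)<\tau_\ell(\mu)\}$ is a relatively open interval of $[0,1]$. Provider $i$ has a *bid* $\alpha_i$ and an *ask* $\beta_i$ at each level:

- If the failure set is nonempty, they are its endpoints $\alpha_i<\beta_i$.
- If it is empty, the provider chooses any $\alpha_i=\beta_i\in[0,1]$.
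- At level $0$ all failure sets are empty, and we fix $\alpha_i=\beta_i=1/2$.

The provider meets the standard at all weights below its bid, where money matters more, and at all weights above its ask, where reward matters more.

**Clock.** Order the current bids as $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$ and the asks as $\beta_{(1)}\le\beta_{(2)}\le\cdots$, breaking ties by index. A state is *contested* if $\alpha_{(2)}\ge\beta_{(2)}$.

Start everyone at level $0$. For $\ell=1,2,\dots$, move providers $1,\dots,K$ to level $\ell$ one at a time. Stop at the first uncontested state. The initial state is contested, and the final one, with all quotes $(0,1)$, is not.

**Winners.** Suppose the clock stops when provider $o$ moves to level $\ell$. Let the *cut* $m$ be the point of $[\alpha_{(2)},\beta_{(2)}]$ nearest to the bid that $o$ had before it moved.

- The highest bidder takes the cheap role. It names a point $z$ in its certified set with $\langle\mu,z\rangle\ge\tau_{\ell-1}(\mu)$ for all $\mu<m$.
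- The lowest asker takes the premium role. It names a point in its certified set that satisfies the same inequality for all $\mu>m$.

Lemma 5 shows that these points exist. The user chooses the shares that maximize $\Phi$ on the segment between them. If one provider has both roles, its promise is the resulting mixture.

Formally, a message lists the provider's quotes and one point for each request (role, level, cut) that it can meet. In practice only the winners need to be asked for points.

## 5 Our Results

Complete proofs are in Appendix A. We begin with the impossibility result.

**Theorem 1 (The impossibility of the second-best user utility).** *Let $\Phi(r,1-s)=r-\psi(s)$, where $\psi$ is convex, nondecreasing and Lipschitz. Suppose $\psi$ is not affine on some interval $[s_1,s_2]\subset(0,1]$ whose chord slope $\lambda$ satisfies $\lambda s_2<1$. Then there are $c>0$ and a prior with four independent providers such that, for every mechanism and every $o(T)$-equilibrium,*
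$$\mathbb E\,U\le T(\mathbb E\,V_2-c)+o(T).$$
*In particular, this holds for $\Phi_b$ for every $b\in(0,1)$.*

The condition $\lambda s_2<1$ ensures that the nonlinearity occurs at a spending level that rewards in $[0,1]$ can justify.

*Proof sketch:* Take two cheap and two premium providers. Information rents hold the user to the value of the two runners-up. The benchmark $V_2$ keeps one of the two leaders, so it is strictly larger.

Our main theorem shows that the next rank can be guaranteed.

**Theorem 2 (Third-best user utility guarantee).** *Let $D=2$ and $K\ge3$, and let $\Phi$ be admissible. Run Mechanism 1 with the bid–ask clock. For all types and every rational profile,*
$$U\ \ge\ TV_3-O\big(\Lambda\,(K\ln T/\rho)^{1/5}\,T^{4/5}\big).$$
*For $\Phi_b$, the hard-budget version has the same guarantee and spends at most $bT$ however the providers behave.*

*Proof sketch:* When the clock stops, the two winners together meet the previous standard at every weight. By the minimax theorem, some mixture of their promises is worth $Q_{\ell-1}$. All the losers fail at a common weight, so no mixture of them is worth $Q_\ell$.

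Revealing more capability narrows a provider's quotes, and we show that a winner can narrow its quotes without changing the result. A small bonus therefore makes nearly best effort strictly better in the tests. The certified sets then contain only promises that can be kept, and the completion bonus makes breaking them rare.

**Remark 1.** If the action sets and the supports of their results are finite, only finitely many certified sets can occur. Free quotes may then be restricted to $1/2$ and the midpoints of the possible failure sets, and named points to a finite set of witnesses. The proofs are unchanged and the game is finite, so equilibria exist for every finitely supported prior.

Next we allow more dimensions, such as separate limits on money, tokens and latency.

**Theorem 3 (Several budgets).** *Let $D\ge2$.*

*(a) For every admissible $\Phi$ and $6\le k\le K$, there is an auction rule under which, for all types and every rational profile,*
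$$U\ge T\big(V_k-C\Lambda e^{-ck/D}\big)-O_D(\Lambda\varepsilon T),$$
*where $C,c>0$ are absolute constants.*

*(b) There are an admissible $\Phi$ with $\Lambda=D$ and a prior with $2(D-1)$ independent providers such that, for all $k\le1+(D-1)/12$, every $o(T)$-equilibrium of every mechanism has*
$$\mathbb E\,U\le T(\mathbb E\,V_k-1/12)+o(T).$$

*Proof sketch:* For (a), a random sample of providers sets a standard at every weight. The other providers are hired in random order to supply cuts for the center-of-gravity method. For (b), each budget has its own pair of providers, and every pair earns a rent.

A user could instead insist on a single winner and aim for $V_{\rm solo}$, the second-largest of the values $V(\{i\})$. This benchmark can be smaller or larger than $V_3$. The two guarantees cannot be combined.

**Proposition 4.** *For $\Phi_{0.2}$, there is a prior on thirteen six-provider markets under which no mechanism has an $o(T)$-equilibrium with $U\ge T\max\{V_3,V_{\rm solo}\}-o(T)$ in every market.*

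## 6 Limitations

We do not give providers a dominant strategy, since their best quotes and promises may depend on their beliefs. The guarantee covers all such choices, but it assumes exact optimization. It does not cover collusion, providers who observe their rivals' tests, or a user who departs from the mechanism.

We do not claim that the exponent $4/5$ is optimal. It is worse than the exponent $2/3$ that [3] obtains without a budget and under its regularity conditions. For $D\ge3$, our upper and lower bounds on the rank differ by a logarithmic factor, and budgets enter as penalties in $\Phi$.

## 7 Conclusion and Future Work

In the delegation game studied here, a budget moves the attainable benchmark from the second-best service to the third-best. The user must hire complementary providers, and the problem becomes a double auction on the exchange rate between reward and money. The main open question is whether, for each $D\ge3$, some rank depending only on $D$ can be attained with $o(T)$ loss.

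## Appendix A: Proofs

Inequalities between vectors are coordinatewise.

### A.1 Impossibility of Second-Best User Utility

A *linear provider* has a public bill $s>0$ and a private quality $\theta$. It either declines a query or answers with an effort $e\in[0,1]$. An answer is billed $s$, earns $s(1-e)$, and has a Bernoulli$(e\theta)$ reward. In the terms of [3], its answers have maximal length and its expected reward is proportional to its cost.

**Lemma 1.** *Suppose a linear provider's quality is uniform on $[\underline\theta,\bar\theta]\subset(0,1]$ and independent of the other types. Fix an $o(T)$-equilibrium. Let $Tx(\theta)$ be the expected number of its answers and $Tr(\theta)$ their expected total reward. Then*
$$\mathbb E\,r(\theta)\le\mathbb E[\varphi(\theta)x(\theta)]+o(1),\qquad\text{where }\varphi(\theta)=2\theta-\bar\theta .$$

*Proof.* Type $\theta$ earns $Ts\,(x(\theta)-r(\theta)/\theta)$, so $R(\theta):=\theta x(\theta)-r(\theta)\ge0$. It can imitate any $\theta'<\theta$ by multiplying that type's efforts by $\theta'/\theta$, which earns $Ts\,(x(\theta')-r(\theta')/\theta)$. Hence
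$$R(\theta)\ge R(\theta')+(\theta-\theta')x(\theta')-o(1).$$
Fix $\gamma>0$ and iterate in steps of $\gamma$. This gives $R(\theta)\ge\gamma\sum_j x(\theta-j\gamma)-o(1)$, summed over $j\ge1$ with $\theta-j\gamma\ge\underline\theta$. Taking expectations,
$$\mathbb E R\ge\mathbb E[(\bar\theta-\theta)x(\theta)]-\gamma-o(1).$$
Since $\gamma$ is arbitrary, the claim follows. ∎

**Proof of Theorem 1.** Define the convex, nondecreasing function
$$G(u_1,u_2)=\max\{x_1u_1+x_2u_2-\psi(x_1s_1+x_2s_2):x\ge0,\ x_1+x_2\le1\}.$$

*A market that needs both classes.* Pick $a\in(0,1-\lambda s_2)$ and put $u_j=a+\lambda s_j\in(0,1)$. With $s=x_1s_1+x_2s_2$, the objective becomes $a(x_1+x_2)+\lambda s-\psi(s)$.

The concave function $\lambda s-\psi(s)$ takes equal values at $s_1$ and $s_2$ and is not constant between them. Its maximizers therefore lie in $(s_1,s_2)$. So every optimal $x$ has $x_1+x_2=1$ and $x_1,x_2>0$.

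By continuity, every optimal $x$ remains strictly positive when $u$ is slightly perturbed. Since $G$ is differentiable almost everywhere, we may move $u$ to a nearby point of differentiability in $(0,1)^2$. There the gradient $(g_1,g_2)$ equals the optimal $x$, so $g_1,g_2>0$.

For $j=1,2$, take two linear providers with bill $s_j$ and qualities $u_j+\delta\xi$. The four variables $\xi$ are independent and uniform on $[0,1]$, and $\delta>0$ is small. Let $\xi_j^+\ge\xi_j^-$ be the two values in class $j$.

*What a mechanism obtains.* By Lemma 1, the expected reward is at most what it would be if each answer had reward $\varphi=u_j+\delta(2\xi-1)$. Hence
$$\limsup_{T\to\infty}\frac{\mathbb E\,U}T\le\mathbb E\,G\big(u_1+\delta(2\xi_1^+-1),\,u_2+\delta(2\xi_2^+-1)\big)=G(u)+\frac{\delta(g_1+g_2)}3+o(\delta).$$

*The benchmark.* The worst single removal deletes the leader of one class. Therefore
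$$V_2=G(u)+\delta\Big(g_1\xi_1^-+g_2\xi_2^-+\min_jg_j(\xi_j^+-\xi_j^-)\Big)+o(\delta).$$
We have $\mathbb E\xi_j^-=1/3$ and $\mathbb E\min_j(\xi_j^+-\xi_j^-)=\int_0^1(1-t)^4\,dt=1/5$. The gap is thus at least $\delta\min\{g_1,g_2\}/5-o(\delta)$, which is positive for a small fixed $\delta$.

For $\Phi_b$, take $s_1=b/2$ and let $s_2$ decrease to $b$. Then $\lambda s_2\to b<1$, so the hypothesis holds for $s_2$ slightly above $b$. ∎

### A.2 From Auction Rules to Mechanisms

An auction rule specifies the messages allowed for each certified set. Its *result* is the list of hired providers, shares and promises. Any randomness it uses is drawn after the messages are sent.

**Definition 2 (Monotone rule).** A rule is *monotone* if, for each provider, all certified sets $P\subseteq P'$ and each message $M$ allowed for $P$, there is a message $M'$ allowed for $P'$ with the following property. For all sets and messages of the others and all random choices of the rule, if the provider is hired under $(P,M)$, then the result is the same under $(P',M')$.

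Throughout this subsection, the rule is monotone and the profile is rational. Write $h_i=h_{C_i}$, and let $\pi_i\ge\rho$ be the largest expected profit of an action of $i$.

**Lemma 2 (Tests are accurate).** *With probability at least $1-2T^{-7}$, the following hold for every $i$:*

1. *For every $z\in P_i$, there is $y\in C_i$ with $y\ge z+\varepsilon\mathbf1$.*
2. *For every $y\in C_i$, we have $y-6\varepsilon\mathbf1\in P_i$.*

*Proof.* In a test for $\mu$, call an action *poor* if its heads probability $q$ is below $h_i(\mu)-\varepsilon$. We show that provider $i$'s strategy $\sigma$ almost surely uses no poor action. The exploration schedule is fixed and reveals nothing about the others, so the probability of this event does not depend on their strategies.

Consider a deviation that simulates $\sigma$. Whenever $\sigma$ selects a poor action, the deviation plays an action with heads probability $h_i(\mu)$. The simulated coin is tails if the real coin is tails. Otherwise it is heads with probability $q/h_i(\mu)$. The rest of the simulated observation is drawn from the poor action's distribution, conditional on the simulated coin. All other test queries are handled as $\sigma$ prescribes.

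The simulated history has the same distribution as a real history of $\sigma$. Its certified set $P$ is contained in the real one, $P'$. When $\sigma$ would send $M$, the deviation sends the message $M'$ of Definition 2. It follows $\sigma$ in the exploitation phase and earns $\pi_i$ on each blind trust query.

Compare the two strategies against any conjecture. If $\sigma$ would be hired, the auction result is unchanged, and so are the exploitation phase and the completion bonus. Otherwise $\sigma$ earns nothing from these, and the deviation earns at least zero. Each replaced test action loses at most $1$ in expected profit. It gains $\kappa\pi_i(h_i(\mu)-q)>\kappa\rho\varepsilon\ge1$ in expected bonus. The deviation is therefore strictly better unless poor actions have probability zero.

Thus every conditional heads probability lies in $[h_i(\mu)-\varepsilon,h_i(\mu)]$. By the Azuma–Hoeffding inequality,
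$$h_i(\mu)-2\varepsilon\le\hat h_i(\mu)\le h_i(\mu)+\varepsilon$$
holds for all $i$ and $\mu\in N$, except with probability $2K|N|e^{-2\varepsilon^2B}\le2T^{-7}$.

The left inequality gives (2). For (1), take $z\in P_i$ and $\nu\in\Delta$, and let $\mu\in N$ be within $\varepsilon$ of $\nu$. Then
$$\langle\nu,z\rangle\le\langle\mu,z\rangle+\varepsilon\le h_i(\mu)-2\varepsilon\le h_i(\nu)-\varepsilon .$$
So $\min_{\nu}\max_{y\in C_i}\langle\nu,y-z\rangle\ge\varepsilon$, and the minimax theorem gives (1). ∎

**Lemma 3 (Contracts are kept).** *On the event of Lemma 2, each contract is broken with probability at most $3\varepsilon$, conditional on the history before it starts.*

*Proof.* Once its contract starts, provider $i$'s payoff does not depend on the others. Its continuation $\sigma$ is therefore optimal in a one-person problem. Let $\Pi$ be its expected contract profit and $p$ its probability of breaking the contract. Completion is worth $W=\kappa B\pi_i\ge B/\varepsilon$.

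By Lemma 2, some mixture of actions has mean outcome at least $z_i+\varepsilon\mathbf1$. Call it *safe*. Let $S_n$ be one coordinate of the balance under safe play. By Hoeffding's lemma, $e^{-8\varepsilon S_n}$ is a supermartingale. From a nonnegative start, $S_n$ therefore ever falls below $-w$ with probability at most $e^{-8\varepsilon w}\le T^{-8}$. From a zero start, Hoeffding's inequality gives $\Pr[S_B<2w]\le e^{-\varepsilon^2B/2}\le T^{-2}$.

Consider the following deviation, cut short when the contract ends.

1. Play safely for $B$ queries.
2. Run $\sigma$ from its beginning, with a virtual balance that starts at zero.
3. If the virtual contract breaks, play safely from then on.

Suppose the real balance is at least $2w\mathbf1$ after step 1. The virtual balance is at least $-(w+1)\mathbf1$ throughout step 2, and $w\ge1$. So the real balance is nonnegative throughout step 2 and at the start of step 3.

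The probability that step 1 fails to build this buffer or that the contract breaks is thus at most $f=3D/T^2$. We have $f\le 1/T\le\varepsilon$, because $T\ge T_0\ge3D$. Outside this event, the deviation forgoes only the last $B$ queries of $\sigma$. Optimality gives
$$\Pi+(1-p)W\ge\Pi-B-fT+(1-f)W .$$
Hence $p\le f+(B+1)/W\le3\varepsilon$. ∎

Let $V^P(S)$ and $V_k^P$ denote the benchmarks computed from the sets $P_i$ in place of $C_i$.

**Lemma 4 (Reduction).** *Suppose the target satisfies $\mathbb E\,\Phi(y)\ge V_k^P-\delta$ for all certified sets and messages. Then*
$$U\ge T(V_k-\delta)-O_D(\Lambda\varepsilon T).$$
*For $\Phi_b$, the hard-budget version satisfies the same bound and always spends at most $bT$.*

*Proof.* The event of Lemma 2 fails with negligible probability, so assume it holds. Then $V_k^P\ge V_k-6\Lambda\varepsilon$.

A completed contract delivers a total outcome of at least $T_iz_i-w\mathbf1$, and all other outcomes are nonnegative. Let $F$ be the total share of the broken contracts. Since $K(w+1)\le T_0$,
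$$\bar Z\ge y-(F+2T_0/T)\mathbf1 .$$
Lemma 3 gives $\mathbb EF\le3\varepsilon$. The bound follows because $\Phi$ is nondecreasing and Lipschitz.

Now consider the hard-budget version, with $y=(r,1-s)$. Whatever provider $i$ does, its balance never falls below $-(w+1)\mathbf 1$. Its contract therefore costs at most $T_i(1-z_{i,2})+w+1$. Tests and bonuses cost at most $T_0$. Total spending is at most
$$b(T-2T_0/b)+K(w+1)+T_0\le bT .$$
The user's utility is then her reward minus her spending, which is at least
$$T\min\{1,b/s\}(r-s)-O(FT+T_0/b).$$
Inequality (1) completes the proof. ∎

### A.3 Properties of the Bid–Ask Clock

Suppose the clock stops when $o$ moves to level $\ell$, and let $(\alpha^\circ,\beta^\circ)$ be the quote of $o$ before this move. Order statistics refer to the stopping state. The *projection* of a number onto an interval is the nearest point of the interval.

**Lemma 5 (The cut).** *Every point of $[\alpha^\circ,\beta^\circ]$ has projection $m$ onto $[\alpha_{(2)},\beta_{(2)}]$, and $\beta_{(1)}\le m\le\alpha_{(1)}$. Both winners can meet their requests.*

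*Proof.* Among the providers other than $o$, let $\bar\alpha$ be the second-highest bid and $\bar\beta$ the second-lowest ask. Then $\bar\alpha\le\alpha_{(2)}<\beta_{(2)}\le\bar\beta$.

The previous state was contested, so some number $x$ had two bids at least $x$ and two asks at most $x$. In particular, the providers other than $o$ have a bid at least $x$ and an ask at most $x$. There are three cases.

- If $x\ge\bar\beta$, only one of the other bids is at least $x$, so $\alpha^\circ\ge x$. Put $m_0=\bar\beta$.
- If $x\le\bar\alpha$, then symmetrically $\beta^\circ\le x$. Put $m_0=\bar\alpha$.
- If $\bar\alpha<x<\bar\beta$, both conclusions hold, so $\alpha^\circ=\beta^\circ=x$. Put $m_0=x$.

In each case, every point of $[\alpha^\circ,\beta^\circ]$ has projection $m_0$ onto $[\bar\alpha,\bar\beta]$. All these points and $m_0$ therefore have the same projection, $m$, onto the subinterval $[\alpha_{(2)},\beta_{(2)}]$.

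In each case, the other providers also have a bid at least $m_0$ and an ask at most $m_0$. So $\beta_{(1)}\le m_0\le\alpha_{(1)}$. Since $\min\{m_0,\beta_{(2)}\}\le m\le\max\{m_0,\alpha_{(2)}\}$, we get $\beta_{(1)}\le m\le\alpha_{(1)}$.

The highest bidder $i$ is at level $\ell-1$ or $\ell$, and $\alpha_i\ge m$. Hence $h_{P_i}\ge\tau_{\ell-1}$ on $[0,m)$. If $m=0$, any point meets its request. Otherwise the inequality extends to $[0,m]$ by continuity. The function $\langle\mu,z\rangle-\tau_{\ell-1}(\mu)$ is linear in $z$ and convex in $\mu$. By the minimax theorem, a single $z\in P_i$ makes it nonnegative on all of $[0,m]$. The argument for the lowest asker is symmetric. ∎

**Lemma 6 (Winners match the losers).** *Let $S$ be the set of providers who are not hired. For all messages,*
$$\Phi(y)\ge V^P(S)-\Lambda\varepsilon\ge V_3^P-\Lambda\varepsilon .$$

*Proof.* Let $J$ be the segment between the two named points. Let $Y=\{y'\in X:\Phi(y')\ge Q_{\ell-1}\}$, which is nonempty, compact and convex.

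We have $h_J(\mu)\ge\tau_{\ell-1}(\mu)$ for $\mu\ne m$, and by continuity also at $m$. That is,
$$\min_\mu\ \max_{z\in J,\ y'\in Y}\langle\mu,z-y'\rangle\ge0 .$$
By the minimax theorem, some $z\in J$ dominates some $y'\in Y$. Hence $\Phi(y)\ge Q_{\ell-1}$.

Now pick $\mu\in(\alpha_{(2)},\beta_{(2)})$. Each $i\in S$ has $\alpha_i<\mu<\beta_i$, so $\mu$ lies in its failure set and $h_{P_i}(\mu)<\tau_\ell(\mu)$. No mixture of the losers' sets reaches $\tau_\ell(\mu)$ at this weight. Thus $V^P(S)<Q_\ell=Q_{\ell-1}+\Lambda\varepsilon$. Finally, $|S|\ge K-2$. ∎

**Lemma 7.** *The bid–ask clock is monotone.*

*Proof.* Let $P\subseteq P'$ be certified sets of provider $i$, and let $M$ be a message for $P$. At each level, the failure set of $P'$ is contained in that of $P$. Define the quotes of $M'$ as follows.

- If the new failure set is nonempty, the quote is forced.
- If only the new failure set is empty, quote the midpoint of the old one.
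- If both are empty, keep the old quote.

Keep every point named in $M$, and choose any valid point for each newly feasible request. Each quote $(\alpha,\beta)$ is then either unchanged or replaced by a quote $(\alpha',\beta')$ with
$$\alpha\le\alpha'\le\beta'\le\beta,\qquad\alpha<\beta',\qquad\alpha'<\beta.\tag{2}$$

Suppose $i$ wins under $(P,M)$ as the highest bidder. The other case is symmetric, since by Lemma 5 the cut could equally be defined from the previous ask of $o$.

*The earlier states.* Bids only rise and asks only fall, so all states before the old stopping step remain contested.

*The old stopping step.* If $i$'s quote at this step is unchanged, so is the state. Otherwise (2) and Lemma 5 give
$$\beta_i\ge\beta_i'>\alpha_i\ge m\ge\max\{\alpha_{(2)},\beta_{(1)}\}.$$
So the lowest asker is another provider, and it remains the lowest asker. Provider $i$ remains the highest bidder, and $\alpha_{(2)}$ is unchanged. The second-lowest ask becomes $\beta'_{(2)}=\min\{\beta_{(2)},\beta_i'\}$, which is greater than $\alpha_{(2)}$ and at least $m$.

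In either case the clock stops at the same step with the same winners. The new interval $[\alpha_{(2)},\beta'_{(2)}]$ is a subinterval of the old one and contains $m$.

*The cut.* The new previous bid of $o$ lies in $[\alpha^\circ,\beta^\circ]$, whether or not $o=i$. By Lemma 5, its projection onto the old interval is $m$. Its projection onto the new interval is therefore also $m$.

The requests are unchanged, and hence so are the named points and the shares. ∎

**Proof of Theorem 2.** By Lemmas 6 and 7, Lemma 4 applies with $k=3$ and $\delta=\Lambda\varepsilon$. For $D=2$ we have $\varepsilon T=(K\ln T/\rho)^{1/5}T^{4/5}$. ∎

### A.4 Several Budgets

We use Grünbaum's inequality [21]: a closed halfspace that contains the centroid of a convex body contains at least a $1/e$ fraction of its volume.

**Proof of Theorem 3(a).** Put $n=\lfloor k/6\rfloor$ and $\eta=5e^{-n/(12D)}$. We may assume $\eta\le1$, since otherwise the claim is trivial for a large enough $C$. Let $N'$ be an $\ell_1$ $\eta$-net of $\Delta$ with $|N'|\le(5/\eta)^{D-1}\le e^{n/12}$.

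*The rule.* For each $\mu\in N'$ and each $\tau\le h_{P_i}(\mu)$, the message of $i$ names a point $z\in P_i$ with $\langle\mu,z\rangle\ge\tau$.

Each provider is independently placed in a sample $G_0$ with probability $1/3$, in a reserve $G_\infty$ with probability $1/3$, or in one of the groups $G_1,\dots,G_n$ with probability $1/(3n)$ each. If $|G_0|<n$, hire nobody. Otherwise let $\tau(\mu)$ be the $n$-th largest value of $h_{P_i}(\mu)$ in the sample. Say that $i$ *passes* $\mu$ if $h_{P_i}(\mu)\ge\tau(\mu)$.

Start with $R=\Delta$. For $t=1,\dots,n$, while $R$ is nonempty, do the following.

1. Choose $\mu_t\in N'$ within $\eta$ of the centroid of $R$.
2. If nobody in $G_t$ passes $\mu_t$, go to the next round. Otherwise hire the passing member with the lowest index. Its promise $z_t$ is the point it named for $(\mu_t,\tau(\mu_t))$.
3. Let $y_t$ maximize $\Phi$ on $\{y'\in X:\langle\mu_t,y'\rangle\le\tau(\mu_t)\}$, and put $g_t=z_t-y_t$. Replace $R$ by $\{\mu\in R:\langle\mu,g_t\rangle<-2\eta\}$.

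Finally, choose shares that maximize $\Phi$ over mixtures of the promises. The set $R$ is convex and relatively open in $\Delta$, so it has positive volume whenever it is nonempty.

*Monotonicity.* A hired provider does not affect $\tau$ or the earlier rounds. With a larger certified set it still passes, and it can name the same point. The result is then unchanged.

*Three likely events.* For each $\mu\in N'$, rank the providers by $h_{P_i}(\mu)$, breaking ties by index.

(i) The sample contains at least $n$ of the top $k$ providers. By the Chernoff bound, this fails with probability at most $e^{-n/4}$.

(ii) If the sample has an $n$-th member, at least $n/3$ reserve providers precede it. Failure requires at least $n$ sample members among the first $\lfloor4n/3\rfloor$ members of $G_0\cup G_\infty$. By Hoeffding's inequality, this has probability at most $e^{-n/6}$.

Both events hold for all $\mu\in N'$ except with probability $2e^{-n/12}$.

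(iii) Let $I_t=1$ if round $t$ hires someone, or $R$ is already empty, or fewer than $n/3$ providers outside $G_0,\dots,G_{t-1}$ pass $\mu_t$. Otherwise let $I_t=0$. Given $G_0,\dots,G_{t-1}$, each remaining provider independently lies in $G_t$ with probability at least $1/(3n)$. So $I_t=1$ with conditional probability at least $1-e^{-1/9}>0.1$. By the Azuma–Hoeffding inequality, $\sum_tI_t\ge n/20$ except with probability $e^{-n/200}$.

Assume that all three events hold. By (ii), the last alternative in the definition of $I_t$ never occurs. So either $R$ ends empty or at least $n/20$ providers are hired.

*The points $y_t$ are good.* Remove the top $k-1$ providers for $\mu_t$. The hull of the remaining sets contains a point of value at least $V_k^P$. By (i), its inner product with $\mu_t$ is at most $\tau(\mu_t)$. Hence $\Phi(y_t)\ge V_k^P$.

*The promises nearly dominate them.* We have $\langle\mu_t,g_t\rangle\ge0$ and $\|g_t\|_\infty\le2$. Each hire therefore removes from $R$ a closed halfspace containing its centroid. By Grünbaum's inequality, the final $R$ has at most a fraction $(1-1/e)^{n/20}$ of the volume of $\Delta$.

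Let $-\gamma=\min_{\mu\in\Delta}\max_t\langle\mu,g_t\rangle$, where $t$ ranges over the hiring rounds, and let $\mu^*$ attain the minimum. For $0<a<(\gamma-2\eta)/4$, the set $\mu^*+a(\Delta-\mu^*)$ lies in the final $R$. Comparing volumes gives
$$\gamma\le2\eta+4(1-1/e)^{n/(20D)}.$$
By the minimax theorem, some shares $x_t$ satisfy $\sum_tx_tz_t\ge\sum_tx_ty_t-\gamma\mathbf1$. Since $\Phi$ is admissible, $\Phi(y)\ge V_k^P-\Lambda\gamma$.

When one of the events fails, the loss is at most $2\Lambda$. Altogether $\mathbb E\,\Phi(y)\ge V_k^P-C\Lambda e^{-ck/D}$, and Lemma 4 applies. ∎

**Proof of Theorem 3(b).** Let $d=D-1$, and define
$$\Phi(r,1-s_1,\dots,1-s_d)=r-\sum_{j=1}^d(s_j-1/d)^+ .$$
For each $j$, take two linear providers whose bill of $1$ is charged to budget $j$. All qualities are independent and uniform on $[1/2,1]$, so $\varphi=2\theta-1\in[0,1]$.

For all $s\ge0$ we have $\varphi s-(s-1/d)^+\le\varphi/d$. The larger $\varphi$ in a pair has mean $2/3$. Lemma 1 therefore gives $\mathbb E\,U\le2T/3+o(T)$.

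Giving a share $1/d$ to the leader of each pair has expected value $5/6$. Each removal lowers the value of this allocation by at most $1/d$, since the removed share can be declined. Hence $\mathbb E\,V_k\ge5/6-(k-1)/d\ge3/4$. ∎

### A.5 The Two Benchmarks Cannot Be Combined

**Proof of Proposition 4.** Three cheap providers have a base action with (reward, bill) equal to $(0.4,0.1)$. Three premium providers have a base action $(0.8,0.3)$. Each base action earns $0.05$. An *upgraded* provider also has an action $(0.6+\gamma,0.2)$ that earns nothing, where $\gamma=1/500$.

The prior is uniform on the following thirteen markets, where $j$ ranges over the premium providers and $i$ over the cheap ones.

- In market $0$, nobody is upgraded.
- In market $j$, only $j$ is upgraded.
- In market $ji$, exactly $j$ and $i$ are upgraded.

Every market has $V_3\ge0.4$, and market $ji$ has $V_{\rm solo}\ge0.4+\gamma$.

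In a given market, let $f_c,f_p,f_u,f_0$ be the expected fractions of queries that receive a cheap base action, a premium base action, an upgraded action, and no answer. The expected average reward $r$ and bill $s$ satisfy
$$r-2s-0.2=\gamma f_u-0.2f_0,\qquad s-0.2=0.1(f_p-f_c)-0.2f_0 .$$
We also have $\Phi_{0.2}(r,1-s)\le0.4+(r-2s-0.2)-|s-0.2|$. Jensen's inequality and the triangle inequality then give
$$U/T\le0.4+\gamma f_u-\max\{0.2f_0,\ 0.1|f_p-f_c|\}.\tag{3}$$

Suppose the combined guarantee holds. In market $0$, inequality (3) forces $f_p=1/2+o(1)$. So some premium provider $j^*$ answers at least a fraction $1/6-o(1)$ of the queries there.

In each market $ji$, inequality (3) forces $f_u=1-o(1)$, so all profits are $o(T)$. An upgraded cheap provider $i$ can imitate its ordinary type, which reproduces the play of market $j$. This must also earn $o(T)$. Hence $f_c=o(1)$ in every market $j$, and (3) gives $f_p\le10\gamma+o(1)$ there.

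The upgraded type of $j^*$ therefore has at most $T/50+o(T)$ profitable queries in expectation. It assigns probability $1/4$ to market $j^*$. By imitating its ordinary type it would get at least $T/24-o(T)$ profitable queries. This is a gain of $\Omega(T)$, a contradiction. ∎
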